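# Depth–Size Tradeoffs for Many Copies of a Symmetric Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether a feedforward network of threshold gates can evaluate one function on $k$ unrelated inputs with fewer gates than $k$ separate networks. For PARITY on uniformly random inputs, almost nothing can be saved. At every fixed depth $d\ge2$, and with arbitrary real weights, computing each of $k$ parities of $n$ variables with error probability $1/4$ requires $\Omega(kn^{1/(2d-2)}/\log^2n)$ gates, while $O(kn^{1/(2d-2)})$ gates suffice. If the size is smaller by a factor $n^{\epsilon}$, all $k$ answers are correct with probability only $2^{-\Omega(k)}$. This appears to be the first strong direct product theorem for the size of threshold networks. It follows from an entropy inequality that holds for every multioutput network. For most symmetric functions, however, depth makes sharing possible. One exact copy needs $\Omega(\sqrt{n/\log n})$ gates at any depth, but for fixed $d\ge3$ and $\epsilon>0$ we compute $k$ exact copies in depth $d$ with $O(k^{1/2+\epsilon}\sqrt n+kn^{C/d})$ gates, where $C$ is an absolute constant. Together, the two bounds show that for almost all symmetric functions and $k\ge n$, the cost per copy is $n^{\Theta(1/d)}$.**

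***Index Terms*—Depth–size tradeoffs, direct product theorems, mass production, symmetric Boolean functions, threshold circuits.**

## I. Introduction

A linear threshold gate outputs $\operatorname{sgn}(w_0+\sum_iw_ix_i)$, where $\operatorname{sgn}(z)$ is 1 for $z\ge0$ and 0 otherwise. We allow arbitrary real weights. A *network* is an acyclic collection of such gates, each of which may read input variables and other gates. Some gates are designated as outputs. The *size* is the number of gates. A gate lies in *layer* $\ell$ if the longest path to it from the inputs has length $\ell$. A *depth-$d$* network has all its outputs in the first $d$ layers.

Siu, Roychowdhury, and Kailath [12] proved that every symmetric function of $n$ variables has a depth-3 network of size $O(\sqrt n)$, and that every Boolean function has one of size $O(2^{n/2})$. They also added $n$ numbers of $n$ bits with $O(n^{1+\epsilon})$ gates in constant depth, by placing many small counting networks side by side. The size of such an array is the sum of the sizes of its parts. Yet a threshold gate can read the variables of all the parts at no extra cost, and its weights can keep their contributions on different scales. This suggests a question: *When a function is evaluated on many unrelated inputs, can the copies share their gates?*

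The corresponding question is classical for gates of bounded fan-in. Uhlig [14] and Paul [9] showed that the hardest functions can be mass produced, whereas monotone circuits gain nothing [4]. Strong direct product theorems assert that insufficient resources for $k$ copies force an exponentially small probability of success. They fail for general circuits [11]. Most positive results concern query and communication models; see [2] for recent direct sum theorems.

We know of no such study for threshold networks. The closest lower bounds concern one copy of PARITY. Impagliazzo, Paturi, and Saks [5] proved that depth $d$ requires $\Omega(n^{1/(2d-2)})$ gates. Chen, Santhanam, and Srinivasan [3] obtained the same exponent on random inputs, where it is optimal, using the noise stability theorem of Peres [10]. Larger exponents are known for exact computation with small weights [13]. The arguments of [5] and [3] restrict the inputs until every gate of a layer is constant or nearly so. They give nothing once there are more than $\sqrt n$ gates, and in our problem the outputs alone may be more numerous than that.

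### A. Definitions and Summary of Main Results

Logarithms are to the base 2. We write $H$ for Shannon entropy and $h$ for the binary entropy function. "Almost all" refers to a fraction tending to 1 as $n$ grows.

*Definition:* For $f:\{0,1\}^n\to\{0,1\}$, the function $f^k$ applies $f$ to $k$ disjoint sets of $n$ variables. A network computes $f^k$ *with error $\delta$* if each of its $k$ outputs is wrong on at most a fraction $\delta$ of the inputs.

In Section II we show that a table of function values can be shared. For fixed $d\ge3$ and $\epsilon>0$, any symmetric $f$ has an exact depth-$d$ network for $f^k$ of size
$$O\big(k^{1/2+\epsilon}\sqrt n+kn^{C/d}\big).$$
The same holds for arbitrary Boolean functions with $2^n$ in place of $n$.

Section III contains the main technical result. Divide the input variables into $n$ blocks and conceal one block at random. We show that, apart from a small fraction of the number of outputs, the entropy left in the outputs of a depth-$d$ network of size $s$ is $O(s\log^2n/n^{1/(2d-2)})$. The bound remains informative when $s$ is much larger than $n$.

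In Section IV we deduce that counting cannot be shared on random inputs. For every $k$ and fixed $d\ge2$, the minimum size of a depth-$d$ network for $\mathrm{PARITY}^k$ with error $1/4$ lies between
$$\Omega\big(kn^{1/(2d-2)}/\log^2n\big)\quad\text{and}\quad O\big(kn^{1/(2d-2)}\big).$$
The result of [3] and the number of outputs give only the maximum of $k$ and $n^{1/(2d-2)}$; we obtain their product, up to the logarithms. We then prove the strong direct product theorem and treat almost all symmetric functions. Finally, we find the size of MULTIPLE SUM on random inputs to within logarithmic factors.

Section V lists what we have not settled.

## II. Sharing a Table Among Many Copies

We first record the telescopic technique of [12, Lemmas 1 and 3] in the form that we need.

*Lemma 1:* Let $Z$ be a real affine function of the inputs, and let $b\ge2$ and $L\ge1$ be integers. There is a depth-$L$ network of $L(b-1)$ gates with the following property. On the inputs with $0\le Z<b^L$, every function of a single base-$b$ digit of $\lfloor Z\rfloor$ is an affine combination of the gate values.

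*Proof:* Layer $\ell$ consists of the gates
$$y_{\ell,t}=\operatorname{sgn}\Big(Z-\sum_{i<\ell}z_ib^{L-i}-tb^{L-\ell}\Big),\qquad1\le t<b,$$
where $z_i=\sum_ty_{i,t}$. By induction, $z_\ell$ is the $\ell$th digit from the left. For any function $\psi$ we have $\psi(z_\ell)=\psi(0)+\sum_t(\psi(t)-\psi(t-1))y_{\ell,t}$. □

One reading of a table of length $N$ costs $O(\sqrt N)$ gates [12, Corollary 1]. If $k$ requests always fell into $k$ different parts of length $N/k$, they would cost $O(\sqrt{kN})$ gates together. To spread arbitrary requests evenly, we use the Reed–Muller batch codes and the composition method of Ishai, Kushilevitz, Ostrovsky, and Sahai [6]. We remove the randomness as in Adleman [1].

Fix an integer $\kappa\ge2$, a power of two $a\ge2$, and a prime $p$ with $\kappa a<p\le2\kappa a$. Put $R=a^\kappa$ and $r=p^{\kappa-1}$. Addresses and elements of $\mathbb F_p$ are written in binary.

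*Lemma 2:* Let $N$ be a power of two. For every table $T$ of length $RN$ over $\mathbb F_p$, there are $p^{\kappa+1}$ tables of length $N$ such that any $r$ entries of $T$ can be recovered by reading one entry of each. The addresses are produced, and the answers are combined, by two networks of depth at most $C_0$ and total size at most $p^{C_0\kappa}\log(2N)$. Here $C_0$ is an absolute constant.

*Proof:* Write an address as $(u,o)$, with $u\in\{0,\dots,a-1\}^\kappa$ and $0\le o<N$. For each $o$, let $P_o$ be the polynomial over $\mathbb F_p$, of degree less than $a$ in each of $\kappa$ variables, such that $P_o(u)=T(u,o)$. For each $z\in\mathbb F_p^\kappa$, take $p$ copies of the table $T_z(o)=P_o(z)$.

The total degree of $P_o$ is at most $p-2$, so its sum over any line vanishes. Thus, for $v\ne0$,
$$T(u,o)=-\sum_{t\ne0}T_{u+tv}(o).\tag{1}$$

A *schedule* assigns a nonzero direction $v_i$ to each request $(u_i,o_i)$, $1\le i\le r$. Call it *good* for $(u_1,\dots,u_r)$ if no point lies on more than $p$ of the punctured lines $\{u_i+tv_i:t\ne0\}$. With a random direction, a line contains a given point with probability at most $(p-1)/(p^\kappa-1)\le1/r$. A random schedule therefore fails to be good with probability at most
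$$p^\kappa\binom rp r^{-p}\le p^\kappa/p!\le1/2,$$
where we used $p!\ge p^{p/2}$ and $p\ge2\kappa+1\ge5$. There are $R^r$ tuples $(u_1,\dots,u_r)$. Hence some fixed list of $r\log R+1$ schedules contains a good schedule for every tuple.

The first network performs the following steps.

1) Decode each $u_i$ into $R$ indicator bits.
2) For every listed schedule, every $i$, and every $z$, decide with an OR gate whether $z$ lies on the $i$th line.
3) Compare the number of lines through each point with $p$, select the first good schedule, and retain its incidence bits.
4) For every $i$, $z$, and $1\le t\le p$, decide by counting whether $i$ is the $t$th request whose line contains $z$.
5) If it is, send $o_i$ to the $t$th copy of $T_z$. An unused copy receives the address 0.

The second network uses the bits of Step 4 to return the answers. The answers returned to one request have an integer sum below $p^2$, so Lemma 1 with a single digit evaluates (1). Each step takes a bounded number of layers. Its number of gates is polynomial in $p^\kappa$, multiplied by $\log(2N)$ where addresses are carried. □

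*Theorem 1:* There is an absolute constant $C$ with the following property. Fix $d\ge3$ and $\epsilon>0$. Suppose that $f$ depends only on $\sum_jw_jx_j$, where the $w_j$ are positive integers, and put $N=1+\sum_jw_j$. Then for every $k$, the function $f^k$ has an exact depth-$d$ network of size
$$O\big(k^{1/2+\epsilon}\sqrt N+kN^{C/d}\big).$$
In particular, one may take $N=n+1$ for symmetric functions and $N=2^n$ for arbitrary functions of $n$ variables.

*Proof:* Let $L=\lfloor d/(2C_0+5)\rfloor$. If $L=0$, use $k$ separate depth-3 networks of size $O(\sqrt N)$ from [12, Section III]; this suffices when $C\ge2C_0+5$. Otherwise $1/L=O(1/d)$, and we may assume $\epsilon\le1/L$. The constants implied in the size estimates below may depend on $d$ and $\epsilon$.

Suppose first that $k\le N$. Choose $\kappa$ with $3/(\kappa-1)\le\epsilon$. Let $a\ge2$ be the least power of two with $a^{(\kappa-1)L}\ge k$. Then
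$$r^L\ge k,\qquad R^L\ge k,\qquad p^L=O\big(k^{1/(\kappa-1)}\big).$$
Pad the table of $f$ to length $R^LN'$, where $N'$ is the least power of two that suffices. Thus $N'\le2N/k$.

By Lemma 1, with $b$ a power of two, the $k$ weighted sums can be written in binary using depth $L+1$ and $O(kN^{1/L})$ gates. Add dummy requests to make $r^L$ in all. Divide them into batches of $r$ and apply Lemma 2 to each batch. Each of the $p^{\kappa+1}$ shorter tables then receives $r^{L-1}$ requests, which we serve in the same way.

After $L$ levels there are $p^{(\kappa+1)L}=O(k^{1+2/(\kappa-1)})$ tables of length $N'$, each read once. One reading takes depth 3 and $O(\sqrt{N/k}\,\log p)$ gates. All readings together take $O(k^{1/2+\epsilon}\sqrt N)$ gates.

Lemma 2 is used at most $Lp^{(\kappa+1)L}$ times. Since $p^\kappa=O(k^{2/L})$, these uses cost
$$O\big(k^{1+\epsilon+2C_0/L}\log N\big)=O\big(kN^{(2C_0+2)/L}\big)$$
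gates. The total depth is at most $L+1+2C_0L+3\le d$.

If $k>N$, handle the copies in groups of at most $N$. Each group costs $O(N^{1+(2C_0+2)/L})$ gates, and the bound follows. □

*Remark 1:* The saving comes from sharing, and not merely from the added depth. The counting argument of Nechiporuk [8] shows that almost all symmetric functions need $\Omega(\sqrt{n/\log n})$ gates for one copy, at any depth. Indeed, let $b=\lfloor\log(n+1)\rfloor$. Tie the variables together in groups of sizes $1,2,\dots,2^{b-1}$, and set the others to 0. A random symmetric function becomes a random function of $b$ variables. Once the truth tables of the earlier gates are fixed, each of the $s$ gates separates $2^b$ points in dimension at most $s+b$. It therefore has $2^{O(b(s+b))}$ possible truth tables. Hence $bs(s+b)=\Omega(2^b)$.

## III. Bounding the Entropy Due to One Block

Let the input $X$ be divided into blocks $X_1,\dots,X_n$ of arbitrary lengths. Write $X_{-j}$ for all blocks except the $j$th.

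*Theorem 2:* For every $\beta>0$ there is a constant $K$, depending only on $\beta$, with the following property. Let $F$ be computed by a depth-$d$ network with $s$ gates and $k$ outputs, where $d\ge2$. Let $X$ be uniform on a set containing a fraction $2^{-\Delta}$ of all inputs. Then, for $2\le\rho\le n$,
$$\frac1n\sum_{j=1}^nH\big(F(X)\mid X_{-j}\big)\le\beta k+K\left(\frac{\Delta\log n}{\log\rho}+\frac{\rho s\log^2n}{n^{1/(2d-2)}}\right).$$

As in [3], we narrow the set of unknown blocks once for each layer. Most gates of the layer can then be predicted from the known blocks, but many exceptions remain. Conditioning on their values would make the blocks dependent, and the next layer could exploit this dependence.

We therefore mark a random sample of the gates that are hard to predict. At each marked gate, every block separately discloses a rough value of its contribution. This keeps the blocks independent, and it also certifies that an unlikely event has occurred. A counting argument then shows that few gates are marked. Recording only the exceptional steps is an idea familiar from Kleitman and Winston [7].

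A *rectangle* is a nonempty set of inputs of the form $A=A_1\times\dots\times A_n$. Under the uniform distribution on $A$, the blocks are independent. Partitions of the sets $A_j$ into classes divide $A$ into smaller rectangles, which we call *cells*. The first half of the next proof is a form of Peres's argument [10].

*Lemma 3:* Let $V$ be a set of $m$ blocks, divided into $q\le m$ groups. On a rectangle $A$, let
$$g(x)=\operatorname{sgn}\Big(\sum_{j\in V}y_j(x_j)-\theta\Big),$$
where the $y_j$ are real functions. Then there are Boolean functions $g_1,\dots,g_q$ on $A$, partitions of the sets $A_j$, $j\in V$, into at most $8m^2$ classes each, and a function $\phi:A\to[0,1]$ such that:

1) $g_u$ does not depend on the blocks in group $u$;
2) at every $x\in A$, the fraction of indices $u$ with $g_u(x)\ne g(x)$ is at most $\phi(x)$;
3) $\phi$ is constant on each cell, and its mean on $A$ is at most $1/\sqrt q$.

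*Proof:* Probabilities refer to the uniform distribution on $A$. Let $Y_u$ be the sum of the $y_j$ in group $u$, and let $\nu_u$ be a median of $Y_u$. Define $g_u$ by replacing $Y_u$ with $\nu_u$ in $g$.

Put $\sigma_u=1$ if $Y_u>\nu_u$ and $\sigma_u=-1$ if $Y_u<\nu_u$. Break ties independently at random so that $\mathbb E\sigma_u=0$. Monotonicity gives $|g-g_u|=(g-g_u)\sigma_u$. The signs are mutually independent, and $\sigma_u$ is independent of $g_u$. Hence
$$\sum_u\Pr\{g\ne g_u\}=\mathbb E\Big[\big(g-\tfrac12\big)\sum_u\sigma_u\Big]\le\frac{\sqrt q}2.$$

Let $B=4m^2$. Cut the range of $y_j$ at its quantiles of orders $1/B,\dots,(B-1)/B$, treating each cut point as a separate interval. This gives fewer than $2B$ intervals, each of which is a single point or has probability at most $1/B$. Their nonempty preimages are the classes of $A_j$.

Let $y_j^-$ and $y_j^+$ be the least and greatest values of $y_j$ on the class of $x_j$. If $g$ is not constant on the cell of $x$, then substituting all the $y_j^-$ and substituting all the $y_j^+$ give different results. Pass from the first substitution to the second one block at a time. At block $j$, the result changes only if a number determined by the other blocks lies in $(y_j^-,y_j^+]$. At most one class has this property, and that class has probability at most $1/B$. Thus $g$ is nonconstant on the cell of $x$ with probability at most $m/B=1/(4m)$. The same holds for each $g_u$.

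Let $\phi(x)$ be the fraction of indices $u$ for which $g_u\ne g$ somewhere on the cell of $x$. For each such $u$, either $g_u(x)\ne g(x)$, or one of the two functions is nonconstant on the cell. Therefore
$$\mathbb E\phi\le\frac1{2\sqrt q}+\frac1{2m}\le\frac1{\sqrt q}.\qquad\square$$

We fix one choice of these objects for every $A$, $g$, and grouping.

We now describe the marking procedure. Delete all gates that lead to no output, so that there are at most $d$ layers and layer $d$ has at most $k$ gates. Choose integers $q_1,\dots,q_d\ge4$ with $m=q_1\cdots q_d\le n$. Place any $m$ of the blocks at the leaves of a tree with successive branching factors $q_1,\dots,q_d$.

Let $J=(J_1,\dots,J_d)$ be a uniformly random leaf, independent of $X$. Let $V_\ell$ be the set of leaves below $(J_1,\dots,J_{\ell-1})$. It has $m_\ell=q_\ell\cdots q_d$ elements. The tree divides it into $q_\ell$ groups, and group $J_\ell$ is $V_{\ell+1}$.

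The procedure maintains a rectangle $A$ containing $X$, initially the set of *all* inputs. For $\ell=1,\dots,d$ it performs three steps.

*Step 1:* For every block $j\notin V_\ell$, replace $A_j$ by $\{X_j\}$.

*Step 2:* Take the gates $i$ of layer $\ell$ in a fixed order. Substitute, as constants, the values that the earlier layers take at $X$. Gate $i$ then becomes a function $g_i$ on the current rectangle, of the form in Lemma 3 with $V=V_\ell$. Obtain $g_{i,1},\dots,g_{i,q_\ell}$, the cells, and $\phi_i$ from that lemma. With probability
$$\min\{1,\ \phi_i(X)\log q_\ell\},$$
using a fresh coin, *mark* gate $i$ and replace $A$ by the cell containing $X$.

*Step 3:* For each gate $i$ of the layer, record $E_i=g_i(X)\oplus g_{i,J_\ell}(X)$.

Note that $g_i(X)$ is the true value of gate $i$. Let $M_i$ indicate that gate $i$ is marked. For a gate in layer $\ell$, put
$$\pi_i=\Pr\{M_i=1\},\qquad\lambda_i=\frac{\log q_\ell}{\sqrt{q_\ell}}.$$

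*Lemma 4:* For a gate $i$ in layer $\ell$ and every $a>0$,
$$H(M_i,E_i)\le\pi_i\log(4/a)+2a+2/q_\ell.$$

*Proof:* The procedure does not use $J_\ell$ before Step 3 of layer $\ell$. Given $X$ and everything done before that step, the probability that $E_i=1$ is therefore at most $\phi_i(X)$. An unmarked gate has $\phi_i(X)\log q_\ell<1$. Consequently,
$$\pi_i':=\Pr\{E_i=1,\ M_i=0\}\le\frac{\mathbb E\min\{1,\phi_i(X)\log q_\ell\}}{\log q_\ell}=\frac{\pi_i}{\log q_\ell}.$$
The pair $(M_i,E_i)$ is determined by $M_i$, $M_iE_i$, and $(1-M_i)E_i$. Hence
$$H(M_i,E_i)\le h(\pi_i)+\pi_i+h(\pi_i').$$
For $0\le z\le1$ and $a>0$ we have
$$h(z)\le z\log(e/z)\le z\log(1/a)+2a.$$
Apply this to $\pi_i$ with the given $a$. Applied to $\pi_i'$ with $1/q_\ell$ in place of $a$, it gives $h(\pi_i')\le\pi_i+2/q_\ell$. Adding the bounds proves the lemma. □

*Lemma 5:* Let $I$ consist of the gates in the first $\ell$ layers, for any $\ell\le d$. For every $\rho\ge2$,
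$$\log\rho\cdot\sum_{i\in I}\pi_i\le\Delta+10\rho\sum_{i\in I}\lambda_i.$$

*Proof:* We first show that for all $\mu,\eta\in\{0,1\}^I$,
$$\Pr\{M_I=\mu,\ E_I=\eta\}\le2^\Delta\prod_{i:\,\mu_i=1}\lambda_i.\tag{2}$$
It suffices to prove this for each fixed $J$, with $X$ uniform on all inputs and without the factor $2^\Delta$. Passing to the given set multiplies the probability of each input by at most $2^\Delta$.

Define a deterministic *scripted run* by changing the procedure in two ways. First, it marks exactly the gates with $\mu_i=1$. Second, when a later layer needs the value of a gate $i$ in layer $t$, it substitutes $g_{i,J_t}(X)\oplus\eta_i$, whether or not this is the true value.

Whenever the scripted run is about to process a gate, its current rectangle is exactly the set of inputs that produce the same history of rectangles and substituted values. This follows by induction. Step 1 and each marking split the current rectangle by a rule that depends only on the history. An unmarked gate discloses nothing. Finally, $g_{i,J_t}(X)$ depends only on blocks outside $V_{t+1}$, and Step 1 of layer $t+1$ fixes these blocks before the value is used.

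Given the history, $X$ is therefore uniform on the current rectangle. By Lemma 3, the conditional mean of $\phi_i(X)\log q_t$ is at most $\lambda_i$. If $\mu_i=1$, this quantity is constant on the new rectangle, so it is determined by the subsequent history. Taking conditional expectations from the last marked gate to the first gives
$$\mathbb E\prod_{i:\,\mu_i=1}\big(\phi_i(X)\log q_{t(i)}\big)\le\prod_{i:\,\mu_i=1}\lambda_i,\tag{3}$$
where $t(i)$ is the layer of gate $i$ and the $\phi_i$ belong to the scripted run.

For fixed $X$, a true run with record $(\mu,\eta)$ agrees with the scripted run, by induction on the layers. The probability of its coin tosses is at most the product on the left of (3). Averaging over $X$ proves (2).

Taking logarithms in (2) and averaging, we obtain
$$H(M_I,E_I)\ge\sum_{i\in I}\pi_i\log(1/\lambda_i)-\Delta.$$
On the other hand, Lemma 4 with $a=4\rho\lambda_i$, together with $1/q_{t(i)}\le\lambda_i$, gives
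$$H(M_I,E_I)\le\sum_{i\in I}\big(\pi_i\log(1/\lambda_i)-\pi_i\log\rho+10\rho\lambda_i\big).$$
Comparing the two bounds completes the proof. □

*Proof of Theorem 2:* Consider an observer who knows $J$ and $X_{-J}$. Give the observer all the pairs $(M_i,E_i)$ and, for each marked gate, the index of the class containing $X_J$. The observer can then replay the procedure. Step 1 never involves block $J$. In Step 2, the class indices identify each new rectangle. The prediction $g_{i,J_\ell}(X)$ does not depend on $X_J$, and $E_i$ turns it into the true value of gate $i$. In particular, the observer recovers $F(X)$.

A class index in layer $\ell$ has at most $8m_\ell^2$ values. Apply Lemma 4 with $a=1/q_\ell$, and note that $32q_\ell m_\ell^2\le m_\ell^6$. This gives
$$\frac1m\sum_{j\in V_1}H\big(F(X)\mid X_{-j}\big)\le\sum_i\big(6\pi_i\log m_{t(i)}+4\lambda_i\big).\tag{4}$$

Choose an integer $Q\ge4$, depending only on $\beta$, such that
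$$(120\log Q+4)\frac{\log Q}{\sqrt Q}\le\beta.$$
Put $q=\lfloor(n/Q)^{1/(d-1)}\rfloor$. If $q<4$, then $n^{1/(d-1)}<4Q$, and the theorem follows from $H(F(X))\le s$. Otherwise $q\ge n^{1/(d-1)}/(2Q)$, and we take
$$q_1=\dots=q_{d-1}=q,\qquad q_d=Q.$$

Let $\Lambda=s\log q/\sqrt q$ and $\Lambda'=k\log Q/\sqrt Q$. These bound the sums of the $\lambda_i$ over the first $d-1$ layers and over the last layer, respectively. By Lemma 5, the sum of the $\pi_i$ over the first $d-1$ layers is at most $(\Delta+10\rho\Lambda)/\log\rho$. By the same lemma, applied to all layers with 2 in place of $\rho$, their sum over the last layer is at most $\Delta+20(\Lambda+\Lambda')$. Thus the right side of (4) is at most
$$\frac{6\log n}{\log\rho}(\Delta+10\rho\Lambda)+6\log Q\,\big(\Delta+20\Lambda+20\Lambda'\big)+4\Lambda+4\Lambda'.$$
The terms containing $\Lambda'$ total at most $\beta k$. The others have the required form, because $1\le\log\rho\le\log n$ and $\Lambda\le\sqrt{2Q}\,s\log n/n^{1/(2d-2)}$. Finally, average over all choices of the $m$ blocks placed in the tree. □

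*Remark 2:* We used only that, once the earlier layers are fixed, a gate thresholds a sum with one real term for each block. Theorem 2 therefore remains true if each gate may preprocess each block arbitrarily, and if its weights are arbitrary functions of the earlier layers.

## IV. Computing Many Parities and Sums

### A. Parity and Other Symmetric Functions

*Definition:* The *sensitivity* $\alpha(f)$ is the probability that $f$ changes when a uniformly chosen variable of a uniformly random input is complemented. In particular, $\alpha(\mathrm{PARITY})=1$.

For $f^k$, we let block $X_j$ consist of the $j$th variable of each of the $k$ copies.

*Theorem 3:* Fix $\alpha>0$ and $0\le\delta\le1/2$ with $h(\delta)<\alpha$. Let $f$ be a function of $n\ge2$ variables with $\alpha(f)\ge\alpha$. For all $k\ge1$ and $d\ge2$, a depth-$d$ network that computes $f^k$ with error $\delta$ has size
$$\Omega\big(kn^{1/(2d-2)}/\log^2n\big).$$
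The implied constant depends only on $\alpha$ and $\delta$.

*Proof:* Let $X$ be uniform. Given $X_{-j}$, the $k$ values of $f$ are independent. Each is a fair bit if complementing its $j$th variable changes it, and is constant otherwise. The average of $H(f^k(X)\mid X_{-j})$ over $j$ is therefore $\alpha(f)k$.

The pattern of errors has entropy at most $h(\delta)k$. Hence the output $F$ of the network satisfies
$$\frac1n\sum_jH\big(F(X)\mid X_{-j}\big)\ge(\alpha-h(\delta))k.$$
Apply Theorem 2 with $\Delta=0$, $\rho=2$, and $\beta=(\alpha-h(\delta))/2$. □

For PARITY, a smaller network fails on all but an exponentially small fraction of the inputs.

*Theorem 4:* There is an absolute constant $c>0$ such that the following holds for $k\ge1$, $d\ge2$, and $2\le\rho\le n$. A depth-$d$ network of size at most
$$\frac{c\,k\,n^{1/(2d-2)}}{\rho\log^2n}$$
gives at least $3k/4$ correct outputs of $\mathrm{PARITY}^k$ on at most a fraction $2^{-ck\log\rho/\log n}$ of the inputs.

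*Proof:* Suppose that the set of such inputs is nonempty and has density $2^{-\Delta}$. Let $X$ be uniform on it. For every $j$,
$$H(X_j\mid X_{-j})=H(X)-H(X_{-j})\ge k-\Delta.$$
Given $X_{-j}$, the output $F(X)$ and the pattern of errors determine the parities, and hence $X_j$. There are at most $2^{h(1/4)k}\le2^{0.82k}$ possible patterns. Thus
$$H(F(X)\mid X_{-j})\ge0.18k-\Delta.$$
Theorem 2 with $\beta=0.06$ now gives
$$0.12k\le(K+1)\frac{\Delta\log n}{\log\rho}+Kck.$$
With $c=0.06/(K+1)$, we conclude that $\Delta\ge ck\log\rho/\log n$. □

In particular, fix $0<\epsilon\le1$ and take $\rho=n^{\epsilon/2}$. For large $n$, a depth-$d$ network of size $kn^{1/(2d-2)-\epsilon}$ succeeds with probability $2^{-\Omega(\epsilon k)}$.

The matching construction is the usual telescopic network, confined to the likely values of the sum.

*Lemma 6:* Let $Z$ be an affine function of the inputs. Suppose that on uniform inputs it is a sum of $n$ independent terms in $[0,2]$. For $d\ge2$ and $0<\delta\le1/2$, the parity of $\lfloor Z\rfloor$ can be computed with error $\delta$ by a depth-$d$ network of size $O\big(d\,(n\log(1/\delta))^{1/(2d-2)}\big)$.

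*Proof:* By Hoeffding's inequality, there are an even integer $z_0$ and a number $W=O(\sqrt{n\log(1/\delta)})$ such that $0\le Z-z_0<W$ with probability at least $1-\delta$. Apply Lemma 1 to $Z-z_0$, with $L=d-1$ and with $b$ the least even integer that is at least $W^{1/(d-1)}$. The parity is a function of the last digit, so one more gate outputs it. □

*Corollary 1:* Fix $d\ge2$ and $0<\delta<1/2$. For every $k$, the minimum size of a depth-$d$ network for $\mathrm{PARITY}^k$ with error $\delta$ lies between $\Omega(kn^{1/(2d-2)}/\log^2n)$ and $O(kn^{1/(2d-2)})$.

*Proof:* Use Theorem 3 and $k$ separate networks from Lemma 6. □

For a typical symmetric function, the value of sharing depends on the depth.

*Corollary 2:* Almost all symmetric functions $f$ of $n$ variables have both of the following properties.

1) For fixed $d\ge3$ and all $k\ge n$, the minimum size of an exact depth-$d$ network for $f^k$ lies between $\Omega(kn^{1/(2d-2)}/\log^2n)$ and $O(kn^{C/d})$.
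2) For all $k\ge1$, the minimum size of a depth-3 network for $f^k$ with error $1/100$ lies between $\Omega(kn^{1/4}/\log^2n)$ and $O(kn^{1/4})$. The upper bound is attained by $k$ separate networks.

*Proof:* Write $f(x)=T(\sum_jx_j)$. Then
$$\alpha(f)=\sum_{w=0}^{n-1}2^{1-n}\binom{n-1}{w}\big(T(w)\oplus T(w+1)\big).$$
For a random table, the bits $T(w)\oplus T(w+1)$ are independent and fair. The sum has mean $1/2$ and variance $O(n^{-1/2})$, so almost all $f$ have $\alpha(f)\ge1/4$. Since $h(1/100)<1/4$, Theorem 3 gives both lower bounds.

The upper bound in 1) is Theorem 1 with $\epsilon=\min\{1/2,C/d\}$. For 2), replace $T$ by 0 outside a central interval of length $O(\sqrt n)$ that has probability at least $99/100$. The new table equals 1 on $O(\sqrt n)$ intervals. A symmetric function that equals 1 on $t$ intervals has a depth-3 network of size $O(\sqrt t+1)$ [12, Theorem 1 and Remark 1]. This gives $O(n^{1/4})$ gates per copy. □

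### B. Multiple Sum

Theorem 2 does not require the outputs to depend on disjoint variables. We illustrate this with MULTIPLE SUM, which outputs the binary representation of the sum of $n$ numbers of $n$ bits each.

*Corollary 3:* Fix $d\ge2$. There is a depth-$d$ network of size $O\big(n(n\log n)^{1/(2d-2)}\big)$ that outputs the entire MULTIPLE SUM correctly on a fraction at least $1-1/n$ of the inputs. Conversely, for an absolute constant $c'>0$, a depth-$d$ network of size at most $c'n^{1+1/(2d-2)}/\log^2n$ does so on at most a fraction $2^{-c'n/\log n}$.

*Proof:* Let the numbers be $X_1,\dots,X_n$. There are at most $2n$ output bits. The bit of weight $2^t$ is the parity of $\lfloor Z_t\rfloor$, where
$$Z_t=2^{-t}\sum_j\big(X_j\bmod2^{t+1}\big).$$
This is a linear function of the input bits and a sum of $n$ independent terms in $[0,2]$. Apply Lemma 6 to each $Z_t$ with $\delta=1/(2n^2)$.

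For the converse, take the numbers as the blocks. Let $X$ be uniform on the set of correctly summed inputs, and let $2^{-\Delta}$ be its density. The sum and $X_{-j}$ determine $X_j$, so $H(F(X)\mid X_{-j})\ge n-\Delta$. Theorem 2 with $\beta=1/4$ and $\rho=2$ gives
$$n/2\le(K+1)\Delta\log n+2Kc'n.$$
The claim follows for sufficiently small $c'$. □

## V. Concluding Remarks

The networks of [12] for symmetric functions combine two tasks, counting and consulting a table. These tasks behave differently when many copies are wanted. The table can be shared, and for this reason the cost per copy can fall far below $\sqrt n$. On random inputs, even the last bit of the count cannot be shared by more than a factor $O(\log^2n)$ at any fixed depth. A depth–size tradeoff that is absent for one typical symmetric function thus appears when there are many copies of it.

Several matters are not settled here. We do not know whether the factor $\log^2n$ in Theorem 2 is necessary. Our exponents for PARITY and MULTIPLE SUM are optimal on random inputs, but we make no such claim for exact computation. In Corollary 2, the exponent of the exact cost per copy is determined only up to a constant factor, and we do not know the least depth at which a table can be shared. Finally, we have no lower bound near $\sqrt{kn}$ when $k$ is a small power of $n$ and the depth is large. It would be interesting to decide whether that term of Theorem 1 can be reduced.
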